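\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bepsilon}{\boldsymbol{\epsilon}}
\newcommand{\risk}{\mathbf{C}_\phi^{\balpha}}

\title{Elementary study of the optimal combination of three binary classifiers based on four margins of zero sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Brossier and Lafitte which decides, from the truth table of three binary classifiers, whether the convexified risk has one point of minimum, several, or none. The risk is a sum of four functions of one variable, whose arguments are constrained to have zero sum. We show that either the risk is strictly convex and infinite at infinity, or the constraint can be dropped without changing the infimum. The whole classification follows from this alternative, with no derivative, no duality and no inspection of individual tables. The argument also corrects an omission in two items of the original statement. Finally, we recover the optimal weights for the exponential and logistic losses, and we disprove a conjectured extension to four or more classifiers.
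\end{abstract}

\section{Introduction}

In supervised learning with two classes, several classifiers $h_1,\ldots,h_m$ are often merged into a weighted vote $\operatorname{sign}\sum_l\beta_lh_l$, as in AdaBoost \cite{FS}. The weights are usually sought by minimizing a convex substitute for the number of errors \cite{BJM}. This convexified risk need not have a point of minimum, and it may have many.

Brossier and Lafitte \cite{BL} study this question through the truth table of the classifiers, which records the proportion of examples giving each pattern of right and wrong answers. Their central result \cite[Theorem 5.9]{BL} classifies all the tables of three classifiers, and it is the theorem which we prove again here. Their proof sorts the tables by their number of non-zero entries and treats representatives of each family. For four, five and six entries, existence comes from three separate scalar equations, obtained by inverting the derivative of the loss in the Euler equations.

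The question also belongs to a general theory. For binary regression, Silvapulle \cite{Si} and Albert and Anderson \cite{AA} related the existence of an optimum to the overlap of the data. For boosting, Telgarsky \cite{Te} and Mukherjee, Rudin and Schapire \cite{MRS} split the training set into a hard core and a set of examples whose loss can be sent to zero; see also \cite{DST}. The treatment in \cite{Te} is for $C^2$ losses and relies on Fenchel duality and theorems of the alternative. To reach the classification by this route, one must first establish the general theory and then find the hard core of each table.

Our proof consists of two short steps, and uses none of these results.
\begin{itemize}
\item If the table has no \emph{gap} (two zero entries in adjacent positions), one inequality shows that the risk is infinite at infinity.
\item If the table has a gap, moving one coordinate shows that the four terms of the risk can be minimized independently. This gives at once the value of the infimum and all the points of minimum.
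\end{itemize}
The loss need not be differentiable. Two items of \cite[Theorem 5.9]{BL} are not correct as printed, since they leave out a case of positive unattained infimum (remark \ref{rem:omission}). We prove them with this case restored, and all the other assertions as they stand.

Several ingredients are borrowed. The grouping of the entries in pairs and the linear relation between four margins appear in \cite{BLR,BL}. The absence of a gap is equivalent to the condition of \cite[Proposition 5.11]{BL}, whose necessity is proved there directly and whose sufficiency is deduced from the list of cases. Our first step is an explicit form of the classical argument that overlap implies coercivity. The splitting of a $2\times2\times2$ table into two parity classes, as well as the cubic equation met for the logistic loss, go back to M.~S.~Bartlett \cite{Ba}, and the effect of zeros in both classes on log-linear estimation is known from Haberman \cite{Ha}. The simplification lies in starting from the gap condition and in using a gap to remove the constraint.

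Section \ref{sec:setup} fixes the notations and rewrites the risk. Section \ref{sec:main} contains the proof of the classification. Section \ref{sec:optimal} gives the optimal weights for the two usual losses, whose computation is placed in the appendix.

\section{Structuration of the data and of the risk}
\label{sec:setup}

\subsection{Notations and hypotheses}

Let $h_1,h_2,h_3$ be classifiers with values in $\{-1,+1\}$. An example $(x,y)$, with $y\in\{-1,+1\}$, has the configuration $\bepsilon=(yh_1(x),yh_2(x),yh_3(x))$. As in \cite{BL}, the configurations are numbered $\bepsilon(0),\ldots,\bepsilon(7)$ by reading $-1$ and $+1$ as the binary digits $0$ and $1$, so that $\bepsilon(7-k)=-\bepsilon(k)$. A \emph{truth table} is a vector $\balpha=(\alpha_0,\ldots,\alpha_7)$ of non-negative numbers of sum one, where $\alpha_k$ stands for the proportion of examples with configuration $\bepsilon(k)$. The convexified risk is
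\[
\risk(\bbeta)=\sum_{k=0}^7\alpha_k\,\phi(X_k),\qquad X_k=\bepsilon(k)\cdot\bbeta,\quad \bbeta\in\R^3 .
\]

\begin{definition}[admissible loss]
A function $\phi:\R\to\R$ is admissible if it is strictly convex, strictly decreasing, and tends to $0$ at $+\infty$.
\end{definition}

From now on $\phi$ is admissible. It is then continuous and positive. It tends to $+\infty$ at $-\infty$, because convexity gives $\phi(-t)\ge\phi(0)+t(\phi(0)-\phi(1))$ for $t\ge0$.

\begin{remark}
The losses of \cite{BL} are strictly convex, strictly decreasing and moreover of class $C^1$. The normalization $\phi(+\infty)=0$ is left implicit there. It is not an extra restriction: for a table with a single non-zero entry, \cite[Theorem 5.9(ii)]{BL} asserts exactly that $\inf\phi=0$.
\end{remark}

\subsection{Rewriting the convexified risk}

Let $K=\{0,3,5,6\}$. For $k\in K$, put $p_k=\alpha_k$, $q_k=\alpha_{7-k}$ and $z_k=X_k$, that is
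\[
\begin{aligned}
z_0&=-\beta_1-\beta_2-\beta_3, &\qquad z_3&=-\beta_1+\beta_2+\beta_3,\\
z_5&=\beta_1-\beta_2+\beta_3, & z_6&=\beta_1+\beta_2-\beta_3 .
\end{aligned}
\]
These four margins have zero sum, and they determine
\begin{equation}
\label{eq:beta}
\bbeta=\tfrac12\,(z_5+z_6,\;z_3+z_6,\;z_3+z_5).
\end{equation}
Hence $\bbeta\mapsto z$ is a linear bijection from $\R^3$ onto $V=\{z\in\R^K:\sum_kz_k=0\}$. Since $X_{7-k}=-X_k$,
\begin{equation}
\label{eq:F}
\risk(\bbeta)=F(z):=\sum_{k\in K}f_k(z_k),\qquad f_k(t)=p_k\phi(t)+q_k\phi(-t).
\end{equation}
We have to minimize $F$ on $V$.

\begin{definition}[pairs and gaps]
Following \cite{BL}, the pair $(p_k,q_k)$ is called \emph{full}, \emph{trivial} or \emph{empty} when it has two, one or no non-zero entries. A \emph{gap} is a couple $(i,j)$ of distinct elements of $K$ such that $p_i=q_j=0$.
\end{definition}

Let $\mu_k=\inf_\R f_k$. For a full pair, $f_k$ is continuous, positive and infinite at infinity, so $\mu_k$ is attained and positive. For a trivial pair, $f_k$ is a positive multiple of $\phi(\pm t)$, so $\mu_k=0$ is not attained. For an empty pair, $f_k=0$. In the first two cases $f_k$ is strictly convex.

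\section{Existence and uniqueness of a point of minimum}
\label{sec:main}

\subsection{The criterion}

\begin{theorem}
\label{theo:gap}
Let $\balpha$ be a truth table of three classifiers.
\begin{enumerate}[label=(\alph*)]
\item If there is no gap, the risk has a unique point of minimum, and the minimum is positive.
\item If there is a gap, the infimum of the risk is $\sum_k\mu_k$, which is positive if and only if some pair is full. It is not attained if some pair is trivial. Otherwise it is attained at infinitely many points.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The hypothesis means that $c=\min_{i\ne j}(p_i+q_j)>0$. Let $z\in V\setminus\{0\}$ and $r=\max_k|z_k|$. One coordinate equals $\pm r$, and the three others have mean $\mp r/3$. So there are $i\neq j$ with $z_i\le-r/3$ and $z_j\ge r/3$, whence
\[
F(z)\ \ge\ p_i\phi(z_i)+q_j\phi(-z_j)\ \ge\ c\,\phi(-r/3).
\]
The right-hand side tends to $+\infty$ with $r$, so the continuous positive function $F$ attains its minimum on $V$. Two distinct points of $V$ differ in at least two coordinates, and the two corresponding pairs are not both empty since $c>0$. Thus $F$ is strictly convex on $V$, and the point of minimum is unique.

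(b) Let $(i,j)$ be a gap, so that $f_i$ is non-decreasing and $f_j$ is non-increasing. Take any point of $\R^K$. If the sum of its coordinates is positive, lower the coordinate $i$ until this sum is zero. If the sum is negative, raise the coordinate $j$ instead. We reach $V$ without increasing $F$, and therefore
\[
\inf_VF=\inf_{\R^K}F=\sum_{k\in K}\mu_k .
\]
The same move shows that the infimum is attained on $V$ if and only if it is attained on $\R^K$. This means that every $\mu_k$ is attained, that is, no pair is trivial. In that case the pairs $i$ and $j$ are empty, and adding any real number to $z_j$ while subtracting it from $z_i$ turns a point of minimum into another one.
\end{proof}

\subsection{The list of all configurations}

It remains to express theorem \ref{theo:gap} in the terms of \cite{BL}. Let $N$ be the number of non-zero entries of $\balpha$, and consider the condition
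\begin{equation}
\label{eq:T}
\alpha_0\alpha_3\alpha_5\alpha_6>0\quad\text{or}\quad\alpha_1\alpha_2\alpha_4\alpha_7>0 .
\end{equation}
We first point out the case which has to be added to the original statement.

\begin{remark}
\label{rem:omission}
For $N\le4$, items (ii) and (iii) of \cite[Theorem 5.9]{BL} give the value zero to every unattained infimum. However, if $\alpha_0=\alpha_3=\alpha_7=\frac13$, the risk is $\frac13(\phi(z_0)+\phi(-z_0)+\phi(z_3))$, whose infimum $\frac23\phi(0)$ is positive and not attained. Likewise $\alpha_0=\alpha_3=\alpha_5=\alpha_7=\frac14$ gives the unattained infimum $\frac12\phi(0)$. Tables of this kind do occur in the proof given in \cite{BL}; they are only missing from the statement.
\end{remark}

\begin{theorem}[{\cite[Theorem 5.9]{BL}}, with the case of remark \ref{rem:omission} restored]
\label{theo:list}
For every admissible loss, the following assertions hold.
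\begin{enumerate}[label=(\roman*)]
\item If at least three pairs are full, there is a unique point of minimum.
\item Let $N\le3$. If $N=2$ and the two entries form a pair, the minimum is attained and the point of minimum is not unique. Otherwise the infimum is not attained, and it is zero unless a pair is full.
\item Let $N=4$. There is a unique point of minimum if and only if \eqref{eq:T} holds. When \eqref{eq:T} fails, the risk has a zero unattained infimum, a positive unattained infimum, or a positive minimum attained at infinitely many points, according as $0$, $1$ or $2$ pairs are full.
\item Let $N\in\{5,6\}$, with no empty pair. The infimum is positive. It is attained at a unique point if \eqref{eq:T} holds, and it is not attained otherwise.
\item Let $N=5$, with an empty pair. The infimum is positive and not attained.
\end{enumerate}
The infimum is zero if and only if no pair is full and \eqref{eq:T} fails. This happens only in (ii) and (iii).
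\end{theorem}

\begin{proof}
A gap involves two pairs which are not full, which gives (i). Assume now that at most two pairs are full, as is the case in (ii)--(v). The sets $P=\{k:p_k=0\}$ and $Q=\{k:q_k=0\}$ then have a union with at least two elements. So there are distinct $i\in P$ and $j\in Q$ unless $P$ or $Q$ is empty. In other words, \emph{there is a gap if and only if \eqref{eq:T} fails}.

Condition \eqref{eq:T} fails whenever a pair is empty, in particular in (ii) and (v). Let $\nu\le2$ be the number of full pairs, so that $N-2\nu$ pairs are trivial. When \eqref{eq:T} holds, theorem \ref{theo:gap}(a) applies. When it fails, theorem \ref{theo:gap}(b) says that the infimum is attained if and only if $N=2\nu$, never at a single point, and that it is zero if and only if $\nu=0$. Since $N\ge5$ forces $\nu\ge1$, these are the assertions of the theorem.
\end{proof}

\begin{corollary}[{\cite[Corollary 5.10]{BL}}]
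For a table without empty pair, condition \eqref{eq:T} is necessary and sufficient for the existence of a unique point of minimum.
\end{corollary}

\begin{proof}
The sets $P$ and $Q$ are disjoint, so there is no gap exactly when one of them is empty.
\end{proof}

\subsection{Couples of classifiers}

The truth table and the risk are defined in the same way for $m$ classifiers, with $\bepsilon\in\{-1,+1\}^m$. In particular, each couple of classifiers has a table with four entries. The first item below is \cite[Proposition 5.11(ii)]{BL}. Its extension to every $m$ is conjectured in the conclusion of \cite{BL}, and the second item disproves it.

\begin{proposition}
\label{prop:couples}
Consider the property that the table of every couple of classifiers has four positive entries.
\begin{enumerate}[label=(\roman*)]
\item For $m=3$, it is equivalent to the existence of a unique point of minimum.
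\item For every $m\ge4$, it does not imply the existence of a point of minimum.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) An entry of the table of a couple is the sum of the entries of $\balpha$ at the two ends of an edge of the cube $\{-1,+1\}^3$. The twelve edges join $\bepsilon(i)$ to $-\bepsilon(j)$, for $i\ne j$ in $K$. These sums are thus the numbers $p_i+q_j$, and the property says that there is no gap.

(ii) Give equal positive weights to the configurations such that $\sum_l\epsilon_l\ge0$, and weight zero to the others. Any two prescribed signs, completed by $+1$ elsewhere, give a sum at least $m-4\ge0$, so the property holds. Adding $(1,\ldots,1)$ to $\bbeta$ decreases no margin $\bepsilon\cdot\bbeta$ of positive weight, and it increases the margin of $\bepsilon=(1,\ldots,1)$. The risk therefore decreases strictly, whatever $\bbeta$ is.
\end{proof}

\section{The optimal combination for the boost and logit losses}
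\label{sec:optimal}

When the point of minimum $\bbeta$ is unique, it defines the optimal vote $\operatorname{sign}\sum_l\beta_lh_l$. An example with configuration $\bepsilon(k)$ satisfies $y\sum_l\beta_lh_l(x)=X_k$, so the vote is right on it if $X_k>0$ and wrong if $X_k<0$. Up to a convention for ties, this identity, valid for any $m$, is the content of \cite[Theorem 4.3]{BL}. For three classifiers, the coordinates $z_k$ give a symmetric form to the explicit weights.

\begin{theorem}[{\cite[Theorem 5.5]{BL}}]
\label{theo:formulae}
Assume that all the entries of $\balpha$ are positive. The point of minimum is given by \eqref{eq:beta}, with the following values of $z_k$, $k\in K$.
\begin{itemize}
\item For $\phi(t)=e^{-t}$ (boost), let $u_k(x)=\frac x2+\sqrt{\frac{x^2}4+p_kq_k}$. The equation $\prod_ku_k(x)=\prod_kp_k$ has a unique real root $x_b$, and
\[
z_k=\ln\frac{p_k}{u_k(x_b)}=\ln\frac{u_k(x_b)-x_b}{q_k}.
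\]
\item For $\phi(t)=\log_2(1+e^{-t})$ (logit), the cubic equation $\prod_k(p_k+y)=\prod_k(q_k-y)$ has a unique root $y_l$ in $I=(-\min_kp_k,\min_kq_k)$, and
\[
z_k=\ln\frac{p_k+y_l}{q_k-y_l}.
\]
\end{itemize}
\end{theorem}

The expressions of \cite{BL} follow from $X_1=-z_6$, $X_2=-z_5$ and $X_3=z_3$. Appendix \ref{app:formulae} contains the verification.

\section{Conclusions and perspectives}

For three classifiers, the behavior of the convexified risk is decided by the presence of a gap in the truth table. Without a gap, the risk has a unique point of minimum. With a gap, it splits into four problems in one variable. The classification of \cite{BL} follows for all admissible losses, differentiable or not.

The proof depends on the fact that the four margins satisfy a single linear relation. For $m\ge4$ there are $2^{m-1}-m$ independent relations, and proposition \ref{prop:couples} shows that positivity of the tables of the couples is no longer sufficient. A classification for four classifiers would have to take into account further obstructions, such as the one exhibited there.

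\begin{thebibliography}{99}

\bibitem{AA} A.~Albert and J.~A.~Anderson, \emph{On the existence of maximum likelihood estimates in logistic regression models}, Biometrika, 71 (1984), pp.~1--10.

\bibitem{Ba} M.~S.~Bartlett, \emph{Contingency table interactions}, Suppl. J. Roy. Statist. Soc., 2 (1935), pp.~248--252.

\bibitem{BJM} P.~L.~Bartlett, M.~I.~Jordan, and J.~D.~McAuliffe, \emph{Convexity, classification, and risk bounds}, J. Amer. Statist. Assoc., 101 (2006), pp.~138--156.

\bibitem{BL} J.-M.~Brossier and O.~Lafitte, \emph{Analytical study of the optimal combination of binary classifiers based on classifiers-induced partitioning of the training set}, arXiv:2607.14889, 2026.

\bibitem{BLR} J.-M.~Brossier, O.~Lafitte, and L.~R\'ethor\'e, \emph{When analytic calculus cracks AdaBoost code}, arXiv:2308.01070, 2023.

\bibitem{DST} M.~Dud\'{\i}k, R.~E.~Schapire, and M.~Telgarsky, \emph{Astral space: convex analysis at infinity}, arXiv:2205.03260, 2022.

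\bibitem{FS} Y.~Freund and R.~E.~Schapire, \emph{A decision-theoretic generalization of on-line learning and an application to boosting}, J. Comput. System Sci., 55 (1997), pp.~119--139.

\bibitem{Ha} S.~J.~Haberman, \emph{The Analysis of Frequency Data}, University of Chicago Press, 1974.

\bibitem{MRS} I.~Mukherjee, C.~Rudin, and R.~E.~Schapire, \emph{The rate of convergence of AdaBoost}, J. Mach. Learn. Res., 14 (2013), pp.~2315--2347.

\bibitem{Si} M.~J.~Silvapulle, \emph{On the existence of maximum likelihood estimators for the binomial response models}, J. Roy. Statist. Soc. Ser. B, 43 (1981), pp.~310--313.

\bibitem{Te} M.~Telgarsky, \emph{A primal-dual convergence analysis of boosting}, J. Mach. Learn. Res., 13 (2012), pp.~561--606.

\end{thebibliography}

\appendix

\section{Proof of theorem \ref{theo:formulae}}
\label{app:formulae}

There is no gap, so the point of minimum is unique. It suffices to find $z\in V$ at which the four derivatives $f_k'(z_k)$ have a common value $\lambda$. Indeed, convexity then gives, for all $w\in V$,
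\[
F(w)\ge F(z)+\lambda\sum_k(w_k-z_k)=F(z).
\]

\begin{itemize}
\item For boost, $u_k$ is the inverse of the increasing bijection $u\mapsto u-p_kq_k/u$ from $(0,+\infty)$ onto $\R$. Hence $\prod_ku_k$ is continuous and increases strictly from $0$ to $+\infty$, which gives the unique root $x_b$. The two expressions of $z_k$ agree because $u_k(x)(u_k(x)-x)=p_kq_k$. The equation for $x_b$ says that $\sum_kz_k=0$, and
\[
-f_k'(z_k)=p_ke^{-z_k}-q_ke^{z_k}=u_k(x_b)-\frac{p_kq_k}{u_k(x_b)}=x_b .
\]

\item For logit, the terms of degree four cancel in the equation, and the coefficient of $y^3$ is $\sum_k(p_k+q_k)=1$. The function $\sum_k\ln\frac{p_k+y}{q_k-y}$ is continuous and increases strictly from $-\infty$ to $+\infty$ on $I$. This gives the unique root $y_l$, as well as $\sum_kz_k=0$. Finally,
\[
(\ln2)\,f_k'(z_k)=\frac{q_ke^{z_k}-p_k}{1+e^{z_k}}=\frac{q_k(p_k+y_l)-p_k(q_k-y_l)}{p_k+q_k}=y_l .
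\]
\end{itemize}
In both cases the derivative does not depend on $k$, as required. \hfill$\square$

\end{document}
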